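# On Counting Topics Without Learning Them

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning a topic model with $T$ topics from $L$ documents over a vocabulary of $L$ words takes order $T$ words per document. We show that counting the topics takes about $T^{2/3}$. Assume that $T^{5/3}\le L$ and that all word probabilities are within a constant factor above a known reference distribution. Then $O(T^{2/3}\log L)$ words per document suffice to estimate the normalized singular values of the term-by-document matrix to any fixed $\ell_2$ accuracy, and to test $T$ topics against alternatives far from rank $T$. They also determine $T$ to any fixed relative error when the $T$th singular value is at least of order $T^{-1/2}$. We extend the bound to corpora of any shape. It is optimal up to logarithmic factors when both dimensions exceed a constant times $T^2$, over an explicit range of accuracies that are at most inverse polylogarithmic. In that range the exponent returns from $2/3$ to $1$ if the factors may have negative entries, or if the estimator must be a low-degree polynomial of Poisson counts. Our estimator is not computationally efficient.**

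***Index Terms*—Topic models, Rank estimation, Confidence constraints, Nonnegative rank, Minimax rates.**

## I. Introduction

A topic model describes each document as a mixture of a few distributions over words [2], [3]. The number of topics $T$ must be chosen before the model is fitted. It is therefore natural to ask whether choosing $T$ takes less text than fitting the model.

Behmardi and Raich [1] posed this choice as rank minimization over a confidence ball around the observed term-by-document matrix. They proved exact recovery when the smallest nonzero singular value exceeds the diameter of the ball. Their experiments suggested that this condition can be improved and that the probability constraints help. Later methods use co-occurrence spectra [4], rescaled or cross-validated eigenvalues [5], [6], or anchor words [7]. The optimal test of a single topic is known [8].

Consider $L$ documents over $L$ words, with $T$ growing. Known general approaches then lead to about $T$ words per document. Learning the matrix to fixed accuracy has this cost, up to logarithms [9]. A singular value of normalized size $T^{-1/2}$ also needs order $T$ words per document to reach the Kesten–Stigum threshold of spectral methods [10]. Estimating the singular values directly gains only logarithmic factors in Gaussian noise [11], and a similar obstruction holds for quantum states [12]. Exhaustive search crosses the Kesten–Stigum threshold in block models [13], but it does so by learning the labels. In planted models, low-degree polynomials count communities no more easily than they find them [14].

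We show that nonnegativity of the topics changes the exponent. For matrices whose entries are bounded relative to a reference distribution, our contributions are the following. 1) We construct a confidence ball for the entire spectrum from about $T^{2/3}$ words per document. Minimizing rank over this ball counts the topics to small relative error under a singular value condition. The procedure also checks its own low-rank assumption. 2) We prove a lower bound that matches in $T$, both dimensions and the accuracy, up to logarithms, in the range stated in Theorem 7. 3) In that range, we prove that the gain disappears for nonnegative matrices whose factors may be signed, and for low-degree polynomial estimators. We know of no earlier polynomial saving over learning for this class of models.

Section II formulates the problem and Section III describes the procedure. Sections IV and V give the upper and lower bounds, and Section VI concludes.

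## II. Problem formulation

### A. Probabilistic topic models

The term-by-document matrix $\Psi\in\mathbb R^{L\times M}$ is column-stochastic, with $L,M\ge2$. Document $d$ consists of $n$ independent words drawn from $\Psi_{\cdot d}$, independently across documents. The model has at most $T$ topics if $\Psi=\Phi\theta$ for column-stochastic $\Phi\in\mathbb R^{L\times T}$ and $\theta\in\mathbb R^{T\times M}$. We assume no prior and no anchor words. Table I lists our notation.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $p,\ q$ | $\max(L,M),\ \min(L,M)$ |
| $\ell$ | $\log(LM)$ |
| $\mu$ | Known distribution on words, with $\mu_l\ge1/(2L)$ |
| $\nu,\ \lambda$ | Uniform distribution on documents, and $\mu\otimes\nu$ |
| $C,\ c$ | Positive absolute constants that may change between lines |

The *lift* of $\Psi$ is $f(l,d)=\Psi_{ld}/\mu_l$. A *token* is a pair $(l,d)$ formed by a uniformly chosen document and one word from it. Its density with respect to $\lambda$ is $f$. For $\Lambda\ge1$ we use two classes:

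- $\mathcal B(\Lambda)$ contains all term-by-document matrices with $f\le\Lambda$.
- $\mathcal M(T,\Lambda)$ contains the members of $\mathcal B(\Lambda)$ with at most $T$ topics.

The reference $\mu$ can be obtained from the data. Suppose that no document uses a word more than $\Lambda$ times as often as the corpus does. Let $\mu$ average the uniform distribution and the word frequencies of $CL\log L$ separate tokens. Chernoff's bound then gives $f\le4\Lambda$ with high probability.

### B. Recovering the number of topics

Let $s_1\ge s_2\ge\cdots$ be the singular values of
$$A=M^{-1/2}\operatorname{diag}(\mu)^{-1/2}\Psi,$$
padded with zeros. The map $f\mapsto A$ is an isometry from $L^2(\lambda)$ to the Frobenius norm. The distance from $A$ to the matrices of rank at most $r$ is
$$\tau_r=\Big(\sum_{i>r}s_i^2\Big)^{1/2}.$$
By Cauchy–Schwarz, some matrix of rank at most $r$ is within $\tau_r$ of $\Psi$ in average columnwise $\ell_1$ distance.

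Since $\|A\|_F^2\le\Lambda$, we have $s_T^2\le\Lambda/T$. Thus $T^{-1/2}$ is the largest possible order of $s_T$ when $\Lambda$ is fixed.

Two sample sizes will appear:
$$N_*=\frac{(T^2p^2q)^{1/3}}{\epsilon^{8/3}},\qquad N_{\rm KS}=\frac{T\sqrt{pq}}{\epsilon^2}. \tag{1}$$
The second is the Kesten–Stigum scale for singular values of size $\epsilon/\sqrt T$. We have $N_*\le N_{\rm KS}$ exactly when $T\epsilon^2\ge\sqrt{p/q}$.

Learning $\Psi$ takes order $Tp/\epsilon^2$ words; see [9] for the square case. Bounded lift does not reduce this. To see why, split the shorter side into $T$ groups and take $f=1\pm\epsilon$, with one sign for each group and each index on the longer side. Pair the signs to keep the column sums equal to one, and apply Assouad's lemma.

## III. Confidence-constrained rank recovery from the spectrum

We place the confidence constraint of [1] on the singular values. Given an estimate $\hat s$, define
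$$\hat T=\min\big\{|\operatorname{supp}\tilde s|:\ \|\tilde s-\hat s\|_2\le\epsilon\big\}. \tag{2}$$
Algorithm 1 produces $\hat s$. Lemmas 5 and 6 specify its steps.

**Algorithm 1** Spectrum estimation with a certificate

1. Use a first batch of tokens to select $O(T)$ word directions and $O(T)$ document directions.
2. On a fresh batch, estimate the norm of the block of $A$ orthogonal to both sets of directions. Reject if it is large.
3. Otherwise, compute $\hat s$ from small Gram matrices of the remaining blocks.

The exponent can be seen as follows, for $L=M$ and fixed $\epsilon$. Round one nonnegative factor to about $a$ units per word and the other to about $b$ units per document. The product of the two rounding errors has squared norm about $T/(ab)$, so we need $ab\approx T$. The fine rounding is learned directly, at cost $n\approx a$. The coarse rounding is only used to locate a subspace, at cost $n\approx\sqrt{Tb}$. The costs balance at $n\approx T^{2/3}$.

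## IV. Approximate rank recovery: theoretical guarantees

**Theorem 1:** Let $T^{5/3}\le q$, $T^{-1/2}\le\epsilon\le1$ and
$$nM\ge C\ell\,(\Lambda N_*+M).$$
There is a randomized procedure, depending on $(\mu,\Lambda,T,\epsilon)$, that either rejects or returns a nonincreasing sequence $\hat s\ge0$. It has the following properties.

1) For every $\Psi\in\mathcal B(\Lambda)$, of any rank, it returns an $\hat s$ with $\|\hat s-s\|_2>\epsilon$ with probability at most $0.1$.

2) For every $\Psi\in\mathcal M(T,\Lambda)$, it returns an $\hat s$ with $\|\hat s-s\|_2\le\epsilon$ with probability at least $0.9$.

Here $T$ is only a proposed upper bound on the number of topics. By the first property, a wrong proposal is unlikely to produce a wrong answer.

**Corollary 2:** Whenever $\|\hat s-s\|_2\le\epsilon$, the solution of (2) satisfies $\hat T\le\operatorname{rank}\Psi$ and $\tau_{\hat T}\le2\epsilon$. If all nonzero $s_i$ are at least $\gamma$, then
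$$\operatorname{rank}\Psi-4\epsilon^2/\gamma^2\le\hat T\le\operatorname{rank}\Psi .$$
Under the conditions of Theorem 1, consider the test that accepts when $\hat s$ is returned and $\hat T\le T$. It separates $\mathcal M(T,\Lambda)$ from $\{\Psi\in\mathcal B(\Lambda):\tau_T>2\epsilon\}$, with each error probability at most $0.1$.

*Proof:* The sequence $s$ is feasible in (2), and every feasible sequence is within $2\epsilon$ of $s$. Also, $\tau_{\hat T}^2\ge(\operatorname{rank}\Psi-\hat T)\gamma^2$. The claim about the test follows from these facts and Theorem 1. ∎

For example, let $L=M$, let $\Lambda$ be fixed, and let $\Psi$ have $T$ topics with $s_T\ge c/\sqrt T$. Then $n=O(T^{2/3}\log L)$ gives $0.99\,T\le\hat T\le T$ with probability $0.9$. For uniform $\mu$, the exact recovery condition of [1] requires $n$ of order $LT$ on this class.

The proof of Theorem 1 uses one definition and three lemmas. All distances between functions are in $L^2(\lambda)$.

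**Definition 3:** The *cross* of subspaces $U\subset L^2(\mu)$ and $V\subset L^2(\nu)$ is $U\otimes L^2(\nu)+L^2(\mu)\otimes V$. Its *width* is $\max(\dim U,\dim V)$.

A cross of width $r$ has dimension at most $2rp$. The first lemma is the only place where nonnegativity of the factors is used. It combines Maurey's random rounding [15] with the two-level splitting of sparse grids [16].

**Lemma 4:** Let $T\le q$, and let $1\le k_0\le k_1$ be integers. There is a family $\mathcal W$ of pairs $(g,S)$, with $g$ a function and $S$ a cross of width at most $2T$, such that:

1) $\log|\mathcal W|\le Ck_1\ell$, and at most $e^{Ck_0\ell}$ distinct crosses $S$ occur;

2) each $g+S$ lies in a cross of width at most $4T$;

3) the lift of every model with at most $T$ topics is within squared distance $72TLM/(k_0k_1)$ of some $g+S$.

*Proof:* The token distribution $\Psi/M$ is a mixture of at most $T$ product distributions. Split each component of weight $\pi$ into $\lceil T\pi\rceil$ equal copies. Padding with zeros gives
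$$\Psi/M=T\sum_{t=1}^{2T}x_ty_t^\top,\qquad x_t,y_t\ge0,\qquad \|x_t\|_1,\|y_t\|_1\le1/T .$$

Round each coordinate at random, without bias, to an adjacent multiple of $1/k_0$. Call the results $x_t',y_t'$. Do the same with $1/k_1$ to obtain $x_t'',y_t''$. All roundings are independent. Rounding a number $z\ge0$ to a multiple of $1/k$ has variance at most $z/k$.

Now identify each word vector $x$ with its density $x/\mu$, and each document vector $y$ with $y/\nu$. Since $\mu_l\ge1/(2L)$,
$$\mathbb E\|x_t-x_t'\|^2\le\frac{2L}{Tk_0},\qquad \mathbb E\|y_t-y_t'\|^2\le\frac{M}{Tk_0}. \tag{3}$$
The same bounds hold with $k_1$ for the fine roundings.

Let $S$ be the cross of $\operatorname{span}\{x_t'\}$ and $\operatorname{span}\{y_t'\}$, and set
$$g=T\sum_t(x_t''-x_t')\otimes(y_t''-y_t').$$
Modulo $S$, the function $f$ equals $T\sum_t(x_t-x_t')\otimes(y_t-y_t')$. Hence, modulo $S$, the function $f-g$ equals
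$$T\sum_t(x_t-x_t'')\otimes(y_t-y_t')+T\sum_t(x_t''-x_t')\otimes(y_t-y_t''). \tag{4}$$
Each sum has independent centered terms. By (3), the expected squared norms of the two sums are at most $4TLM/(k_0k_1)$ and $8TLM/(k_0k_1)$. So (4) has squared norm at most $72TLM/(k_0k_1)$ with probability at least $2/3$.

Each of the four rounded arrays has expected total mass at most $2$. With probability at least $1/2$, all four masses are at most $16$. Some outcome therefore has both properties.

Let $\mathcal W$ contain the pairs generated by all nonnegative arrays on these grids with mass at most $16$. There are at most $(2Tp+1)^{16k}$ such arrays on the grid of step $1/k$, which proves 1). For 2), take the cross of $\operatorname{span}\{x_t',x_t''\}$ and $\operatorname{span}\{y_t',y_t''\}$. ∎

The next lemma says that a subspace containing an unknown density can be found with far fewer samples than its dimension.

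**Lemma 5:** Let $\lambda$ be a positive probability measure on a finite set. Let $\mathcal W$ be a finite family of pairs $(g,S)$, where $S\subset L^2(\lambda)$ is a subspace of dimension at most $R$. Suppose that $\log|\mathcal W|\le h_1$, where $h_1\ge1$, and that at most $e^{h_0}$ distinct subspaces occur. For every $\eta\ge0$ and $k\ge1$, a randomized rule based on $2k$ independent samples selects $(\hat g,\hat S)\in\mathcal W$ with
$$\mathbb E\operatorname{dist}(f,\hat g+\hat S)^2\le6\eta^2+\frac{45h_1+6\sqrt{Rh_0}}{k}.$$
This holds for every density $1/2\le f\le2$ that is within $\eta$ of some $g+S$.

*Proof:* See Appendix A. ∎

**Lemma 6:** Let $T\le q$ and $\Psi\in\mathcal B(\Lambda)$. Fix a cross of width at most $4T$, and let $\Delta$ be the distance from $f$ to it. From $C\Lambda(T^{3/2}\sqrt p+\sqrt{pq})/\epsilon^2$ tokens one can compute a decision and a sequence $\hat s$. Each of the following holds with probability at least $0.99$:

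1) the decision is to accept if $\Delta\le\epsilon/4$, and to reject if $\Delta>\epsilon/2$;

2) $\|\hat s-s\|_2\le\Delta+\epsilon/2$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* First suppose that independent tokens are available. For a large absolute constant $K$, apply Lemma 4 with
$$k_1=\big\lceil K(T^2p^2q/\epsilon^2)^{1/3}\big\rceil,\qquad k_0=\big\lceil K(Tpq^2/\epsilon^4)^{1/3}\big\rceil .$$
We have $k_0\le k_1$ because $\epsilon^2\ge1/T$. The approximation error satisfies $\eta^2\le72\epsilon^2/K^2$. With $R=4Tp$, we also have $h_1+\sqrt{Rh_0}\le CK\ell\epsilon^2N_*$.

Draw a real token with probability $1/(1+\Lambda)$, and otherwise draw a point from $\lambda$. The resulting density $(f+\Lambda)/(1+\Lambda)$ lies in $[1/2,2]$. Transform each $g$ in the same way, so that all distances are divided by $1+\Lambda$.

Apply Lemma 5 with $k=\lceil C\Lambda^2\ell N_*\rceil$. For suitable constants and every $\Psi\in\mathcal M(T,\Lambda)$,
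$$\mathbb E\operatorname{dist}(f,\hat g+\hat S)^2\le\epsilon^2/1600 .$$
The distance is thus at most $\epsilon/4$ with probability $0.99$. By Markov's inequality, this step uses at most $C\Lambda\ell N_*$ real tokens with probability $0.99$. We reject if it needs more.

Apply Lemma 6, with fresh tokens, to a cross of width at most $4T$ containing $\hat g+\hat S$. Since $T^5\le pq^2$, both $T^{3/2}\sqrt p$ and $\sqrt{pq}$ are at most $(T^2p^2q)^{1/3}$. So $C\Lambda N_*$ tokens suffice. Property 1) follows from Lemma 6, whichever cross was selected. Property 2) follows because $\Delta\le\epsilon/4$ with probability $0.99$.

Finally, generate each token by choosing a document uniformly and reading its next unread word. Reject if a document runs out. The assumption makes $n$ at least six times the expected number of requests to one document. Chernoff's bound shows that some document runs out with probability at most $M2^{-n}\le0.01$. All the failure probabilities together are below $0.1$. ∎

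**Discussion** Two quantities govern the proof. The fine rounding costs its entropy $h_1$, while the cross costs only $\sqrt{Rh_0}$. The $R$ coordinates of $f$ within the cross are never estimated to useful accuracy. Only their small Gram matrices are.

## V. Lower bounds

Take $\mu$ uniform. Let $\mathcal D$ be the set of matrices whose nonzero $s_i$ are all at least $5\epsilon/\sqrt T$. Consider the hypotheses
$$\mathcal H_0=\mathcal M(\lfloor T/4\rfloor,2)\cap\mathcal D,\qquad \mathcal H_1=\mathcal M(T,2)\cap\mathcal D\cap\{\operatorname{rank}\Psi=T-1\}.$$

**Theorem 7:** There are absolute constants $C,c$ such that the following holds whenever
$$T\ge C,\qquad q\ge CT^2,\qquad \frac{C\sqrt{p/q}}{T}\le\epsilon^2\le\frac{c}{\ell^5}. \tag{5}$$

1) If $nM\le cN_*/\ell^4$, the two worst-case error probabilities of any test of $\mathcal H_0$ against $\mathcal H_1$ sum to at least $1/2$.

2) Replace $\mathcal M(r,2)$ by $\{\Psi\in\mathcal B(2):\operatorname{rank}\Psi\le r\}$ in both hypotheses. Then the same conclusion holds for $nM\le cN_{\rm KS}/\ell^4$.

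3) Let the counts be independent Poisson variables with means $n\Psi_{ld}$, where $nM\le cN_{\rm KS}/\ell^4$. Write $\tau=\tau_{\lfloor T/4\rfloor}$. No polynomial $\varphi$ of degree at most $\ell^2$ in the counts satisfies
$$\big(\mathbb E(\varphi-\tau^2)^2\big)^{1/2}\le\epsilon^2+\tau^2/2\quad\text{for all }\Psi\in\mathcal M(T,2). \tag{6}$$

*Proof:* See Appendix C. ∎

**Discussion** We have $\tau=0$ on $\mathcal H_0$ and $\tau\ge4\epsilon$ on $\mathcal H_1$. Part 1) therefore applies to spectrum estimation, to testing and to approximate counting. For $\Lambda=2$ and in the range (5), each has sample complexity $N_*$ up to a factor $O(\ell^5)$.

Part 2) identifies which probability constraint matters. Nonnegativity and unit column sums of $\Psi$, as imposed in [1], do not give the saving. Nonnegativity of $\Phi$ and $\theta$ does.

An unrestricted estimator satisfies (6) with $O(\ell^2N_*)$ words. Run Theorem 1 at accuracy $\epsilon/4$ on $O(\ell)$ batches, take the median estimate of $\tau^2$, and clip it to $[0,2]$. Part 3) thus separates low-degree polynomials from general estimators. It is not a running-time lower bound, and low-degree predictions can fail [17].

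## VI. Conclusion

With bounded lift, topics can be counted from polynomially less text than is needed to learn them. In the range (5), the sample size is $(T^2p^2q)^{1/3}\epsilon^{-8/3}$ up to logarithmic factors.

The saving concerns the spectrum and the approximate count. We do not claim it for distinguishing $T$ from $T+1$, and the procedure returns no factorization. It remains open whether the same exponent holds in total variation without bounded lift, and whether an efficient algorithm can attain it.

## Appendix A: Proof of Lemma 5

The rate $\sqrt{Rh_0}$ is familiar from Gaussian multiple testing [18]. We obtain it for discrete samples by posterior sampling and the information chain rule, used as in [19].

Randomized rules form a compact convex set, and risk is linear in the rule. By the minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior on $f$.

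Assign to each $f$ a pair $w=(g,S)$ with $\operatorname{dist}(f,g+S)\le\eta$. Let $\Pi$ project onto $S$, and put $Q=I-\Pi$. Let $X_i=(e_1,\dots,e_i)$ be the first $i$ samples. Define
$$m_i=\mathbb E[f\mid X_i],\qquad m_i^S=\mathbb E[f\mid X_i,S],\qquad m_i^w=\mathbb E[f\mid X_i,w],$$
$$u_i=\mathbb E\|m_i^w-m_i\|^2,\qquad v_i=\mathbb E\|m_i^S-m_i\|^2\le u_i .$$
The three conditional means are predictive densities of $e_{i+1}$. Densities bounded by $2$ satisfy $D_{\rm KL}(a\|b)\ge\|a-b\|^2/4$. The chain rule for mutual information therefore gives
$$\sum_iu_i\le4h_1,\qquad\sum_iv_i\le4h_0. \tag{7}$$

At time $i$, draw $(f',w')$ from the posterior given $X_i$, conditionally independently of $f$, and output $w'$. Write $\mathbb E_i$ for the resulting expectation. Put $r=Q'(f-g')$, so that the risk is $\rho_i=\mathbb E_i\|r\|^2$. Let
$$Y_i=\frac1i\sum_{j\le i}\frac{1_{e_j}}{\lambda(e_j)},$$
which satisfies $\mathbb E[Y_i\mid f]=f$. We bound $a_i=\mathbb E_i\langle r,Y_i-g'\rangle$ from both sides.

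*1) Lower bound on $a_i$:* Put $\bar r=r-\langle r,f\rangle$. The samples are exchangeable given $(f,f')$, so
$$a_i=\rho_i+\mathbb E_i\,\bar r(e_i).$$
By Bayes' formula, the law of $(f,f',X_{i-1},e_i)$ at time $i$ is the law of $(f,f',X_{i-1})$ at time $i-1$, multiplied by $f(e_i)f'(e_i)\lambda(e_i)/m_{i-1}(e_i)$.

Average $f'$ given $(f,X_{i-1},w')$ and use $\int\bar rf\,d\lambda=0$. This gives
$$\mathbb E_i\,\bar r(e_i)=\mathbb E_{i-1}\int\bar r\,f\,\frac{m_{i-1}^{w'}-m_{i-1}}{m_{i-1}}\,d\lambda .$$
Apply Cauchy–Schwarz with weight $f$. The first squared factor is at most $2\rho_{i-1}$. In the second, $f$ averages to $m_{i-1}\ge1/2$, so that factor is at most $2u_{i-1}$. Hence
$$a_i\ge\rho_i-2\sqrt{\rho_{i-1}u_{i-1}}\ge\rho_i-\tfrac12\rho_{i-1}-2u_{i-1}. \tag{8}$$

*2) Upper bound on $a_i$:* Average $f$ given $(X_i,w')$, and note that $(X_i,w')$ has the law of $(X_i,w)$. This gives
$$a_i=\mathbb E\langle m_i-g,\,Q(Y_i-g)\rangle .$$
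On the other hand, $\mathbb E\langle f-g,Q(Y_i-g)\rangle=\mathbb E\|Q(f-g)\|^2\le\eta^2$. Therefore
$$a_i\le\eta^2+\mathbb E\big\langle m_i-f,\ (Y_i-m_i)-\Pi(Y_i-m_i)+Q(m_i-g)\big\rangle .$$
The first of the three inner products has mean zero.

In the second, we may replace $f$ by $m_i^S$. Since $\Pi(Y_i-m_i^S)=\mathbb E[\Pi(Y_i-f)\mid X_i,S]$, its expected squared norm is at most $\mathbb E\|\Pi(Y_i-f)\|^2\le2R/i$. So the second term contributes at most $\sqrt{2Rv_i/i}+v_i$.

In the third, we may replace $f$ by $m_i^w$. Jensen's inequality gives $\|Q(m_i^w-g)\|\le\eta$. So the third term contributes at most $u_i+\eta\sqrt{u_i}$.

*3) Summation:* Combining these bounds with (8) gives
$$\rho_i\le\tfrac12\rho_{i-1}+2u_{i-1}+3u_i+\sqrt{2Rv_i/i}+2\eta^2 .$$
Also, $\|r\|\le\|f-f'\|+\eta$ implies $\rho_k\le5+2\eta^2$. Sum over $k<i\le2k$, and use (7) and Cauchy–Schwarz:
$$\sum_{i=k+1}^{2k}\rho_i\le5+2\eta^2+40h_1+2\sqrt{8Rh_0}+4k\eta^2 .$$
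Some $i$ in this range has the required risk. ∎

## Appendix B: Proof of Lemma 6

We use two standard inequalities. The $\ell_2$ distance between the singular value sequences of two matrices is at most their Frobenius distance [20]. For positive semidefinite $G,H$, we have $\|G^{1/2}-H^{1/2}\|_F^2\le\|G-H\|_*$, where $\|\cdot\|_*$ is the nuclear norm [21].

For a token $(l,d)$, form the matrix with the single nonzero entry $(\mu_l\nu_d)^{-1/2}$ at $(l,d)$. It has mean $A$ and covariance operator at most $\Lambda I$. Let $Z,Z'$ be independent averages of $k$ such matrices, and put $\sigma^2=\Lambda/k$. With the stated number of tokens,
$$\sigma^2\big(T^{3/2}\sqrt p+\sqrt{pq}\big)\le c\epsilon^2. \tag{9}$$
Independent centered vectors $\xi,\xi'\in\mathbb R^D$ with covariances at most $\sigma^2I$ satisfy
$$\mathbb E\|\xi\|^2\le D\sigma^2,\qquad \mathbb E\langle\xi,\xi'\rangle^2\le D\sigma^4. \tag{10}$$

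Choose orthonormal bases adapted to the two subspaces of the cross. Then $A$ splits into four blocks, where $A_{11}$ has at most $4T$ rows and columns and $\|A_{22}\|_F=\Delta$.

*1) The decision:* Reject if $\langle Z_{22},Z'_{22}\rangle>\epsilon^2/8$. This statistic has mean $\Delta^2$ and variance at most $2\sigma^2\Delta^2+pq\sigma^4$. Chebyshev's inequality and (9) prove 1).

*2) The estimate:* Write $B=A_{12}$, $Z_{12}=B+\xi$ and $Z'_{12}=B+\xi'$. Let $G$ be the symmetric part of $Z_{12}Z_{12}'^\top$, and let $G_+$ be its positive part.

Let $P$ project onto the row space of $B$. Put $E=(\xi+\xi')P/2$ and $\tilde B=B+E$. Expanding gives
$$G-\tilde B\tilde B^\top=\tfrac12(\xi\xi'^\top+\xi'\xi^\top)-EE^\top .$$
By (10), $\mathbb E\|E\|_F^2\le CT^2\sigma^2$ and $\mathbb E\|\xi\xi'^\top\|_F^2\le CT^2p\sigma^4$. The matrices have at most $4T$ rows, so
$$\mathbb E\|G-\tilde B\tilde B^\top\|_*\le CT^{3/2}\sqrt p\,\sigma^2 .$$
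The matrix $G_+$ is a nearest positive semidefinite matrix to $G$ in nuclear norm. Consequently,
$$\mathbb E\big\|G_+^{1/2}-(\tilde B\tilde B^\top)^{1/2}\big\|_F^2\le CT^{3/2}\sqrt p\,\sigma^2 .$$
Construct $H_+$ in the same way from the transposes of $Z_{21}$ and $Z'_{21}$. Let $\hat s$ be the singular values of
$$\begin{pmatrix}Z_{11}&G_+^{1/2}\\ H_+^{1/2}&0\end{pmatrix}.$$

The nonzero singular values of a block matrix $\left(\begin{smallmatrix}X&B\\ D&0\end{smallmatrix}\right)$ depend only on $X$, $BB^\top$ and $D^\top D$. Starting from $A$, we make four changes:

- delete $A_{22}$;
- replace the off-diagonal blocks by $\tilde B$ and its analogue;
- replace those blocks by the square roots of their Gram matrices, which preserves the singular values;
- replace the three nonzero blocks by their estimates.

This gives $\|\hat s-s\|_2\le\Delta+W$, where $\mathbb EW^2\le CT^{3/2}\sqrt p\,\sigma^2$. Markov's inequality and (9) prove 2). ∎

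## Appendix C: Proof of Theorem 7

We use moment matching [22], which was applied to singular values in [11]. Our components are centered sparse rectangles. Related thresholds for detecting one unbalanced rectangle appear in [23].

*1) Amplitudes:* Put $m=\lceil2\ell\rceil$ and $\rho_0=100\epsilon/\sqrt T$. For integers $|i|\le m$, define
$$x_i=i^2+\tfrac1{10},\qquad w_i=\frac{\binom{2m}{m+i}}{\binom{2m}{m}\,x_i^2},\qquad W=\sum_{i\text{ even}}w_i\ge100 .$$
The law $\pi_1$ puts mass $w_i/W$ at $\rho_0x_i$ for each even $i$. The law $\pi_0$ does the same for each odd $i$ and puts its remaining mass at zero.

We have $\sum_{i\ne0}w_i<3$ and $\sum_iw_ix_i<14$. Hence $\pi_0$ is nonzero with probability at most $0.03$, and both laws have mean at most $\rho_0$. Nonzero amplitudes lie between $\rho_0/10$ and $\bar\rho=2m^2\rho_0$.

The moments of orders $2,\dots,m+1$ agree. Indeed, $\sum_i(-1)^iw_ix_i^j$ is proportional to a $2m$th finite difference of a polynomial of degree $2(j-2)<2m$.

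*2) Priors:* Choose $\alpha,\beta\le1/2$ such that $\alpha p$ and $\beta q$ are positive integers. For $t\le T-2$, independently choose uniform subsets $I_t$ of the longer side and $J_t$ of the shorter side, of sizes $\alpha p$ and $\beta q$. Set
$$u_t=\frac{1_{I_t}-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad v_t=\frac{1_{J_t}-\beta}{\sqrt{\beta(1-\beta)}},\qquad f=1+\sum_t\rho_t\,u_t\otimes v_t .$$
Under prior $b\in\{0,1\}$, the amplitudes $\rho_t$ are independent with law $\pi_b$, and independent of the subsets. All row and column averages of $f$ equal one. So $f$ is a lift whenever it is nonnegative.

For $t\ne t'$ we have $\mathbb E\langle u_t,u_{t'}\rangle^2=1/(p-1)$, and similarly for the $v_t$. Since $q\ge CT^2$, both Gram matrices are within $1/2$ of the identity in Frobenius norm with probability $0.99$. On this event, the rank of $f$ is one more than the number of nonzero amplitudes. Every nonzero $s_i$ is then at least $\rho_0/20=5\epsilon/\sqrt T$.

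Under prior $0$, at most $T/5$ amplitudes are nonzero, except with probability $2^{-T/5}$.

*3) Positivity:* For parts 1) and 3), let $\kappa=c_1/(T\epsilon^2)$, where $c_1$ is a small absolute constant. Obtain $\alpha$ and $\beta$ by rounding
$$(\kappa q/p)^{1/3}\qquad\text{and}\qquad(\kappa^2p/q)^{1/3}$$
down to multiples of $1/p$ and $1/q$. By (5), both are at most $1/2$, and rounding loses at most a factor of two. Thus
$$\kappa/4\le\alpha\beta\le\kappa,\qquad \alpha p\asymp\sqrt{\beta pq}\asymp\epsilon^2N_*/T. \tag{11}$$

Put $z_t=\rho_t/\sqrt{\alpha(1-\alpha)\beta(1-\beta)}$. Then $f=1+\Sigma_1-\Sigma_2-\Sigma_3+\Sigma_4$, where
$$\Sigma_1=\sum_tz_t1_{I_t}\otimes1_{J_t},\quad \Sigma_2=\beta\sum_tz_t1_{I_t},\quad \Sigma_3=\alpha\sum_tz_t1_{J_t},\quad \Sigma_4=\alpha\beta\sum_tz_t .$$
Call a configuration *good* if all four sums are at most $1/4$ everywhere. In that case $1/2\le f\le3/2$, and
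$$f=\Sigma_1+(\tfrac12+\Sigma_4-\Sigma_2)\otimes1+1\otimes(\tfrac12-\Sigma_3).$$
This is a nonnegative factorization. After normalization it is a topic model, with at most two more topics than there are nonzero amplitudes.

At any cell, each sum has independent nonnegative terms and mean at most $2T\rho_0\sqrt\kappa=200\sqrt{c_1}\le1/24$. Each term is at most $\bar z=Cm^2\epsilon^2$. Chernoff's bound, a union bound and (5) give
$$\Pr(\text{not good})\le4LM\,2^{-1/(4\bar z)}\le e^{-3\ell^3}. \tag{12}$$

For part 2), take $\alpha=\lfloor p/2\rfloor/p$ and $\beta=\lfloor q/2\rfloor/q$. Call a configuration good if $|f-1|\le1/2$. Hoeffding's inequality and (5) give
$$\Pr(\text{not good})\le2LM\,e^{-1/(32T\bar\rho^2)}\le1/(LM).$$

Both bounds remain valid if each amplitude separately has law $\pi_0$, has law $\pi_1$, or is zero. In both constructions, one component has absolute value at most $1/2$ everywhere. Finally, prior $b$ lies in the corresponding $\mathcal H_b$ with probability at least $0.98$.

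*4) Changing one component:* Let the counts be independent Poisson variables with means $Nf_+/(LM)$, where $f_+=\max(f,0)$. Fix all components but one, and suppose they form a good configuration $f_0$. Let $\mathcal L_b$ be the likelihood ratio against $f_0$, averaged over the remaining component with amplitude law $\pi_b$.

The likelihood ratios of two perturbations $\delta,\delta'$ have inner product $\exp(N\int\delta\delta'/f_0)$, where $\int$ averages over cells. Write $h=u\otimes v$, let $h'$ be an independent copy, and let $d_j$ be the difference of the $j$th amplitude moments. Then
$$\mathbb E_{f_0}(\mathcal L_1-\mathcal L_0)^2=\sum_{j\ge1}\frac{N^jd_j^2}{j!}\ \mathbb E\Big(\int\frac{hh'}{f_0}\Big)^j. \tag{13}$$
The term $j=1$ vanishes because $\mathbb Eh=0$. The terms $2\le j\le m+1$ vanish by moment matching. For the others, $|d_j|\le\bar\rho^{\,j}$ and
$$\mathbb E\Big(\int\frac{hh'}{f_0}\Big)^j=\int\!\cdots\!\int\frac{\big(\mathbb E\prod_{i\le j}h(e_i)\big)^2}{\prod_{i\le j}f_0(e_i)}\le2^j\,\mathbb E\langle u,u'\rangle^j\,\mathbb E\langle v,v'\rangle^j .$$
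Let $U_j$ and $V_j$ be the $L^j$ norms of $\langle u,u'\rangle$ and $\langle v,v'\rangle$. The $j$th term of (13) is then at most $(CN\bar\rho^2U_jV_j/j)^j$.

A hypergeometric variable is dominated in convex order by the corresponding binomial variable [24]. Bernstein's moment bound therefore gives
$$U_j\le C\Big(\sqrt{\frac jp}+\frac j{\alpha p}\Big),\qquad V_j\le C\Big(\sqrt{\frac jq}+\frac j{\beta q}\Big). \tag{14}$$
Also $V_j\le1$, and hence $V_j\le C\sqrt{j/(\beta q)}$ for all $j$. It follows that
$$\frac{U_jV_j}{j}\le C\Big(\frac1{\sqrt{\beta pq}}+\frac1{\alpha p}\Big). \tag{15}$$

*5) Parts 1) and 2):* Take $N=c_2N_*/\ell^4$ for part 1), and $N=c_2N_{\rm KS}/\ell^4$ for part 2). Recall that $\bar\rho^2\le C\ell^4\epsilon^2/T$. For small $c_2$, (15) and the values of $\alpha,\beta$ bound the $j$th term of (13) by $4^{-j}$. Hence
$$\|\mathcal L_1-\mathcal L_0\|_{L^2}\le2^{-m}\le1/(LM).$$

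Change the amplitude laws from $\pi_0$ to $\pi_1$ one at a time. Including the configurations that are not good, the total variation distance between the two data distributions is at most $2T/(LM)\le0.01$.

It remains to pass to fixed document lengths. By (5), $N/M\ge c_2\epsilon^{-4}\ell^{-4}\ge100\ell$. For good $f$, each document has Poisson length with mean $N/M$. With probability $0.99$, all documents have at least $N/(2M)$ words. For $n\le N/(2M)$, keeping $n$ random words from each document simulates the fixed-length model. The two error probabilities of any test thus sum to at least $1-0.01-0.04-0.02>1/2$.

*6) Part 3):* Use the sparse rectangles, with $N=nM$, and suppose that $\varphi$ satisfies (6). On $\mathcal M(T,2)$ we have $\tau^2\le2$, so $\mathbb E\varphi^2\le16$.

Expand the likelihood ratios in Charlier polynomials, as in [25]. Their projection onto polynomials of degree at most $\ell^2$ retains exactly the terms $j\le\ell^2$ of (13).

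By (5) and (11), both $\alpha^2p$ and $\beta^2q$ are at least $cp^{1/3}\ge\ell^2$. So (14) gives $U_jV_j/j\le C/\sqrt{pq}$ for $j\le\ell^2$. The retained terms are therefore at most $4^{-j}$ when $N\le cN_{\rm KS}/\ell^4$. For good $f_0$, Cauchy–Schwarz yields
$$\big|\mathbb E_{f_0}[\varphi\,(\mathcal L_1-\mathcal L_0)]\big|\le4/(LM). \tag{16}$$

The function $F(f)=\mathbb E_f\varphi$ is a polynomial of degree at most $\ell^2$, and so extends to all real arrays. For every configuration, $1+y(f-1)$ is good when $0\le y\le1/(4T)$, because each $z_t\le1$. Thus $|F|\le4$ along this segment. Chebyshev's bound on the growth of polynomials gives
$$|F(f)|\le4(16T)^{\ell^2}\le4e^{\ell^3}.$$
By (12), the configurations that are not good contribute at most $4e^{-2\ell^3}$ to any prior mean of $F$.

Changing the components one at a time and using (16), the means of $F$ under the two priors differ by at most $5T/(LM)\le\epsilon^2$.

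On the other hand, (6) gives $\tau^2/2-\epsilon^2\le F\le3\tau^2/2+\epsilon^2$ on good configurations. Under prior $1$, we have $\tau^2\ge16\epsilon^2$ with probability $0.98$, so the mean of $F$ is at least $6\epsilon^2$. Under prior $0$, we have $\tau=0$ except with probability $2^{-T/5}$, so the mean is at most $2\epsilon^2$. This is a contradiction. ∎

## References

[1] B. Behmardi and R. Raich, "On confidence-constrained rank recovery in topic models," *IEEE Trans. Signal Process.*, 2012.

[2] T. Hofmann, "Probabilistic latent semantic indexing," in *Proc. SIGIR*, 1999.

[3] D. M. Blei, A. Y. Ng, and M. I. Jordan, "Latent Dirichlet allocation," *J. Mach. Learn. Res.*, 2003.

[4] D. Cheng, X. He, and Y. Liu, "Model selection for topic models via spectral decomposition," arXiv:1410.6466.

[5] B. Landa, T. T. C. K. Zhang, and Y. Kluger, "Biwhitening reveals the rank of a count matrix," arXiv:2103.13840.

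[6] F. Chen, S. Roch, K. Rohe, and S. Yu, "Estimating graph dimension with cross-validated eigenvalues," arXiv:2108.03336.

[7] X. Bing, F. Bunea, and M. Wegkamp, "A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics," arXiv:1805.06837.

[8] T. T. Cai, Z. T. Ke, and P. Turner, "Testing high-dimensional multinomials with applications to text analysis," arXiv:2301.01381.

[9] A. Jain and A. Orlitsky, "Linear-sample learning of low-rank distributions," arXiv:2010.00064.

[10] L. Stephan and Y. Zhu, "A non-backtracking method for long matrix and tensor completion," in *Proc. COLT*, 2024.

[11] S. Thépaut and N. Verzelen, "Optimal estimation of Schatten norms of a rectangular matrix," arXiv:2111.13551.

[12] M. Fanizza, R. O'Donnell, and C. Wadhwa, "Spectrum estimation is almost as hard as tomography," arXiv:2607.29680.

[13] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," in *Proc. COLT*, 2016.

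[14] C. Rush, F. Skerman, A. S. Wein, and D. Yang, "Is it easier to count communities than find them?" in *Proc. ITCS*, 2023.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Math. Dokl.*, 1963.

[17] S. Mao, "The polynomial-time low-degree conjecture is false," arXiv:2607.20318.

[18] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 2002.

[19] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[20] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, 1960.

[21] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, 1970.

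[22] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[23] P. Knight and J. Chhor, "Minimax optimal submatrix detection: Sharp non-asymptotic rates," arXiv:2605.09569.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[25] D. Kunisky, "Hypothesis testing with low-degree polynomials in the Morris class of exponential families," in *Proc. COLT*, 2021.
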